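# A short proof of the Fathabad–Cheng–Pan–Yang theorem on conic approximations of two-sided chance constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic programming; Two-sided chance constraint; Gaussian mixture; Second-order cone programming; Piecewise linear approximation

## Abstract

Two-sided chance constraints keep an uncertain quantity, such as a generator output or a voltage, between its operating limits with high probability. For Gaussian mixtures with proportional covariances, Fathabad, Cheng, Pan, and Yang constructed second-order cone inner approximations of such a constraint from piecewise linear interpolants of the normal distribution function. Their main theorem states that the optimal value of any continuous objective converges as the interpolants converge, provided that the risk level is at most half the smallest mixture weight and some point is strictly feasible. We give a short, self-contained proof of this theorem. The main step averages two points of the conic system and checks one linear inequality. No perspective function, intermediate nonlinear formulation, or stability lemma is needed. The proof also covers unattained infima and strictly feasible points of zero variance, which the theorem allows but the original argument does not treat.

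## 1. Introduction

Errors in wind and solar forecasts make generator outputs, voltages, and line flows uncertain. Each of these quantities has a lower and an upper limit, and a two-sided chance constraint (TCC) requires both limits to hold together with probability at least $1-\epsilon$. Using TCCs in optimal power flow calls for tractable approximations that are safe and whose conservatism can be made small.

For a single Gaussian distribution and $\epsilon\le 1/2$, Lubin, Bienstock, & Vielma (2015) proved that a linear TCC is convex and gave a second-order cone (SOC) approximation of it. Fathabad, Cheng, Pan, & Yang (2023) treated Gaussian mixtures (GMs) with proportional covariances, replacing the standard normal distribution function $\Phi$ by a piecewise linear (PWL) interpolant. Their Theorem 1 states that the resulting SOC system is an inner approximation. It also states that the system is asymptotically tight when $\epsilon$ is at most half the smallest mixture weight and the TCC has a strictly feasible point.

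Later studies use PWL approximations in related settings. Yi, Maldonado, & Subramanyam (2025) adapt this construction to DC optimal power flow. Dey, Mehrotra, & Subramanyam (2025) allow general covariances in a one-sided constraint and control the optimality gap of mixed-binary approximations under a constraint qualification. Roy, Singh, & Lisser (2026) use set convergence to analyze linear approximations of convex bounding problems under elliptical mixtures. The last two results concern different formulations, and we know of no other proof of the theorem of Fathabad et al. (2023).

The original proof has three stages. First, it rewrites the TCC using the perspective function $\lambda\Phi(z/\lambda)$ and shows that this nonlinear formulation is convex and exact (their Proposition 1). Second, it proves a stability lemma for concave constraints and applies it to that formulation (their Lemma 4, Proposition 2, and Remark 5). Third, it shows that the PWL version of the formulation is equivalent to the SOC system (their Proposition 3).

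We work directly with the SOC system, whose convexity is evident. Every feasible decision lifts to a point that satisfies all constraints of the system except possibly one linear inequality. In the limit, the residual of that inequality is nonnegative, and it is positive for a strictly feasible decision of positive variance. A weighted average of the two lifts is therefore eventually feasible.

Moving toward a strictly feasible point is a classical device (Robinson, 1975; Mangasarian, 1998), and it also underlies Lemma 4 of Fathabad et al. (2023). From their paper we further retain the probability formula, the monotonicity argument for the inner approximation, the bound on the component means, and the choice of auxiliary variables. Everything we use is proved below. Our contributions are as follows:

- We carry out the averaging in the variables of the SOC system, which removes the nonlinear formulation and the results about it. Concavity of $\Phi$ is used once, to place a chord below the graph, and plays no part in the averaging argument.
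- We prove the theorem under exactly its stated hypotheses. Proposition 2 of Fathabad et al. (2023) assumes that optimal solutions exist, and their Remark 5 assumes positive variance at the strictly feasible point. We need neither assumption.

Section 2 describes the TCC and its approximation. Section 3 contains the proof, and Section 4 concludes.

## 2. Mathematical model

We define the chance constraint in Section 2.1 and the SOC system in Section 2.2. Vectors are printed in bold, and $[n]=\{1,\dots,n\}$.

### 2.1. TCC under a GM distribution

Let $\boldsymbol h_1(\boldsymbol x)$ and $h_0(\boldsymbol x)$ be affine in the decision $\boldsymbol x\in\mathbb R^n$, let $l_b\le u_b$ be real numbers, and let $\epsilon\in[0,1]$. The TCC is

$$
p(\boldsymbol x):=\mathbb P\big(l_b\le \boldsymbol h_1(\boldsymbol x)^\top\boldsymbol\xi+h_0(\boldsymbol x)\le u_b\big)\ge 1-\epsilon. \tag{1}
$$

We write $X$ for its feasible set and call $\boldsymbol x$ *strictly feasible* if $p(\boldsymbol x)>1-\epsilon$.

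**Assumption 1.** The law of $\boldsymbol\xi$ is $\sum_{k=1}^K w_k\,\mathcal N(\boldsymbol\mu_k,\eta_k\Sigma)$, where $\Sigma\succ0$, $\eta_k>0$, $w_k>0$, and $\sum_k w_k=1$.

Under component $k$, the random quantity in (1) is normal with mean $\mu'_k(\boldsymbol x):=\boldsymbol h_1(\boldsymbol x)^\top\boldsymbol\mu_k+h_0(\boldsymbol x)$ and variance $\eta_k\sigma(\boldsymbol x)^2$, where $\sigma(\boldsymbol x):=\|\Sigma^{1/2}\boldsymbol h_1(\boldsymbol x)\|$. Define the affine slacks

$$
s_{k,1}(\boldsymbol x):=\frac{u_b-\mu'_k(\boldsymbol x)}{\sqrt{\eta_k}},\qquad
s_{k,2}(\boldsymbol x):=\frac{\mu'_k(\boldsymbol x)-l_b}{\sqrt{\eta_k}}.
$$

We index them by $j=(k,i)\in J:=[K]\times\{1,2\}$ and put $w_j:=w_k$. If $\sigma(\boldsymbol x)>0$, component $k$ gives the event in (1) probability $\Phi(s_{k,1}/\sigma)+\Phi(s_{k,2}/\sigma)-1$. Hence

$$
p(\boldsymbol x)=\sum_{j\in J}w_j\,\Phi\!\left(\frac{s_j(\boldsymbol x)}{\sigma(\boldsymbol x)}\right)-1
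\qquad\text{whenever }\sigma(\boldsymbol x)>0. \tag{2}
$$

### 2.2. SOC approximation

An *interpolation vector* is a vector $\boldsymbol t=(t_0,\dots,t_M)$ with $0=t_0<\dots<t_M$. For $m\in[M]$, let $a^{\boldsymbol t}_mz+b^{\boldsymbol t}_m$ be the line that agrees with $\Phi$ at $t_{m-1}$ and $t_m$. Add the horizontal line given by $a^{\boldsymbol t}_{M+1}=0$ and $b^{\boldsymbol t}_{M+1}=\Phi(t_M)$, and set

$$
\hat\Phi_{\boldsymbol t}(z):=\min_{m\in[M+1]}\{a^{\boldsymbol t}_mz+b^{\boldsymbol t}_m\},\qquad z\ge0.
$$

**Definition 1.** A sequence $\{\boldsymbol t^r\}_r$ of interpolation vectors is *fine* if $\hat\Phi_{\boldsymbol t^r}\to\Phi$ pointwise on $[0,\infty)$.

The approximation has auxiliary variables $\lambda\in\mathbb R$ and $\boldsymbol\pi\in\mathbb R^{J}$, and reads

$$
s_j(\boldsymbol x)\ge0,\qquad \forall\,j\in J, \tag{3a}
$$

$$
\sigma(\boldsymbol x)\le\lambda, \tag{3b}
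$$

$$
\pi_j\le a^{\boldsymbol t}_m s_j(\boldsymbol x)+b^{\boldsymbol t}_m\lambda,\qquad \forall\,j\in J,\ m\in[M+1], \tag{3c}
$$

$$
R(\boldsymbol x,\lambda,\boldsymbol\pi):=\sum_{j\in J}w_j\pi_j-(2-\epsilon)\lambda\ \ge\ 0. \tag{3d}
$$

These are constraints (12b), (12c), (19a), and (19b) of Fathabad et al. (2023), with the first and third divided by $\sqrt{\eta_k}$. Constraint (3b) is an SOC constraint, and the others are linear. Let $X_{\boldsymbol t}$ be the set of all $\boldsymbol x$ that satisfy (3) with some $(\lambda,\boldsymbol\pi)$.

## 3. Analysis of the approximation

Section 3.1 shows that $X_{\boldsymbol t}$ is contained in $X$. Section 3.2 gives the averaging argument and deduces the theorem.

### 3.1. Inner approximation

**Proposition 1.** *Under Assumption 1, $X_{\boldsymbol t}\subseteq X$ for every interpolation vector $\boldsymbol t$.*

**Proof.** Since $\Phi$ is concave and increasing on $[0,\infty)$, the $m$th line lies below $\Phi$ on $[t_{m-1},t_m]$, and the horizontal line lies below $\Phi$ on $[t_M,\infty)$. Thus $\hat\Phi_{\boldsymbol t}\le\Phi$ on $[0,\infty)$.

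Let $(\boldsymbol x,\lambda,\boldsymbol\pi)$ satisfy (3). If $\sigma(\boldsymbol x)=0$, the random quantity in (1) is a constant, which lies in $[l_b,u_b]$ by (3a), so $p(\boldsymbol x)=1$. Otherwise, (3a)–(3c) give

$$
\frac{\pi_j}{\lambda}\le\hat\Phi_{\boldsymbol t}\!\left(\frac{s_j(\boldsymbol x)}{\lambda}\right)\le\Phi\!\left(\frac{s_j(\boldsymbol x)}{\lambda}\right)\le\Phi\!\left(\frac{s_j(\boldsymbol x)}{\sigma(\boldsymbol x)}\right).
$$

Summing with weights $w_j$ and using (3d) and (2), we obtain $2-\epsilon\le p(\boldsymbol x)+1$. □

### 3.2. Tight approximation

**Proposition 2.** *Under Assumption 1, let $\epsilon\le\frac12\min_k w_k$, let $\bar{\boldsymbol x}$ be strictly feasible, and let $\{\boldsymbol t^r\}_r$ be fine. For each $\boldsymbol x\in X$ and $\theta\in(0,1)$, the point $\boldsymbol y:=(1-\theta)\boldsymbol x+\theta\bar{\boldsymbol x}$ belongs to $X_{\boldsymbol t^r}$ for all sufficiently large $r$.*

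**Proof.** If the mean $\mu'_k$ lies outside $[l_b,u_b]$, then component $k$ puts more than half of its mass outside this interval, and the violation probability exceeds $w_k/2\ge\epsilon$. Hence $\boldsymbol x$ and $\bar{\boldsymbol x}$ satisfy (3a), and so does $\boldsymbol y$.

Lift any $\boldsymbol v$ satisfying (3a) to the point

$$
\boldsymbol L_r(\boldsymbol v):=(\boldsymbol v,\sigma(\boldsymbol v),\boldsymbol\pi),\qquad
\pi_j:=\min_m\big\{a^{\boldsymbol t^r}_m s_j(\boldsymbol v)+b^{\boldsymbol t^r}_m\sigma(\boldsymbol v)\big\},
$$

which satisfies (3a)–(3c) for $\boldsymbol t=\boldsymbol t^r$. If $\sigma(\boldsymbol v)=0$, then $\boldsymbol\pi=\boldsymbol 0$ and $R(\boldsymbol L_r(\boldsymbol v))=0$, because the smallest slope is zero. Otherwise, $\pi_j=\sigma(\boldsymbol v)\,\hat\Phi_{\boldsymbol t^r}\big(s_j(\boldsymbol v)/\sigma(\boldsymbol v)\big)$. By Definition 1 and (2), we have in both cases

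$$
\lim_{r\to\infty}R\big(\boldsymbol L_r(\boldsymbol v)\big)=\sigma(\boldsymbol v)\big(p(\boldsymbol v)-1+\epsilon\big). \tag{4}
$$

(i) Suppose that $\sigma(\bar{\boldsymbol x})>0$. The average $(1-\theta)\boldsymbol L_r(\boldsymbol x)+\theta\boldsymbol L_r(\bar{\boldsymbol x})$ has first component $\boldsymbol y$ and satisfies the convex constraints (3a)–(3c). Since $R$ is linear, (4) shows that its value at this average tends to

$$
(1-\theta)\,\sigma(\boldsymbol x)\big(p(\boldsymbol x)-1+\epsilon\big)+\theta\,\sigma(\bar{\boldsymbol x})\big(p(\bar{\boldsymbol x})-1+\epsilon\big)>0.
$$

Thus (3d) also holds for all large $r$.

(ii) Suppose that $\sigma(\bar{\boldsymbol x})=0$. Then $\boldsymbol h_1(\bar{\boldsymbol x})=\boldsymbol 0$, so $\sigma(\boldsymbol y)=(1-\theta)\sigma(\boldsymbol x)$. If this is zero, then $\boldsymbol L_r(\boldsymbol y)$ satisfies (3) for every $r$. Otherwise,

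$$
\frac{s_j(\boldsymbol y)}{\sigma(\boldsymbol y)}=\frac{s_j(\boldsymbol x)}{\sigma(\boldsymbol x)}+\frac{\theta\,s_j(\bar{\boldsymbol x})}{\sigma(\boldsymbol y)},\qquad\forall\,j\in J.
$$

Here $l_b<u_b$, because $\sigma(\boldsymbol x)>0$ and $p(\boldsymbol x)>0$. The nonnegative slacks $s_j(\bar{\boldsymbol x})$ are therefore not all zero. As $\Phi$ is strictly increasing, (2) gives $p(\boldsymbol y)>p(\boldsymbol x)\ge1-\epsilon$. By (4), $\boldsymbol L_r(\boldsymbol y)$ satisfies (3) for all large $r$. □

For a continuous function $f:\mathbb R^n\to\mathbb R$, put $f^*:=\inf_X f$ and $f^*_{\boldsymbol t}:=\inf_{X_{\boldsymbol t}}f$. These infima may be infinite or unattained, and $\inf\emptyset=+\infty$.

**Theorem 1** (Fathabad et al., 2023, Theorem 1)**.** *Under Assumption 1, system (3) is an inner approximation of the TCC (1) for every interpolation vector. If also $\epsilon\le\frac12\min_k w_k$ and (1) has a strictly feasible point $\bar{\boldsymbol x}$, then $f^*_{\boldsymbol t^r}\to f^*$ for every continuous $f$ and every fine sequence $\{\boldsymbol t^r\}_r$.*

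**Proof.** Proposition 1 is the first assertion, and it implies $f^*_{\boldsymbol t^r}\ge f^*$ for all $r$. By Proposition 2,

$$
\limsup_{r\to\infty}f^*_{\boldsymbol t^r}\le f\big((1-\theta)\boldsymbol x+\theta\bar{\boldsymbol x}\big),\qquad\forall\,\boldsymbol x\in X,\ \theta\in(0,1).
$$

Letting $\theta\to0$ and then taking the infimum over $\boldsymbol x\in X$ gives $\limsup_r f^*_{\boldsymbol t^r}\le f^*$. □

The next two remarks concern the scope of the argument and are not needed for the theorem.

**Remark 1.** The point $\boldsymbol y$ in Proposition 2 depends only on $\boldsymbol x$, $\bar{\boldsymbol x}$, and $\theta$. The same proof therefore applies to minimization over a convex set $C$ subject to finitely many TCCs. Each TCC must satisfy Assumption 1 and the bound on its risk level, and one point of $C$ must be strictly feasible for all of them.

**Remark 2.** Constancy of $l_b$ and $u_b$ was used only in case (ii), to obtain a positive slack at $\bar{\boldsymbol x}$. Theorem 1 thus extends to bounds that are affine in $\boldsymbol x$, provided that $l_b(\bar{\boldsymbol x})<u_b(\bar{\boldsymbol x})$.

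This proviso cannot be dropped, which explains why zero variance needs its own argument. Take $\xi\sim\mathcal N(0,1)$, $0<\epsilon\le1/2$, and $q=\Phi^{-1}(1-\epsilon/2)$. The constraint $\mathbb P(-qx\le x\xi\le qx)\ge1-\epsilon$ has $X=[0,\infty)$ and holds strictly at $\bar x=0$. If some $x>0$ satisfies (3), then

$$
\Phi(q)\le\hat\Phi_{\boldsymbol t}(qx/\lambda)\le\hat\Phi_{\boldsymbol t}(q).
$$

Since $\Phi$ is strictly concave and strictly increasing on $[0,\infty)$, this forces $q$ to be an interpolation point. Along a fine sequence that avoids $q$, we therefore have $X_{\boldsymbol t^r}=\{0\}$, and $f(x)=(x-1)^2$ gives $f^*_{\boldsymbol t^r}=1$ while $f^*=0$.

## 4. Conclusion

We have proved the main theorem of Fathabad et al. (2023) directly from their SOC system. For GMs with proportional covariances, the system is an inner approximation because the interpolant lies below $\Phi$. When the risk level is at most half the smallest weight and a strictly feasible point exists, convergence follows by averaging two lifted points, or by monotonicity of $\Phi$ if the strictly feasible point has zero variance. Proportionality is what allows one variable $\lambda$ to serve all components, and the argument does not address mixtures with general covariances.
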